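# Prescribed exponential stabilization of large neural networks by delayed feedback: An asymptotically exact criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies a linear system $\dot y=Ay+Bu$ with $N$ states and $r$ inputs, such as a linearized Hopfield network, under proportional (P) or proportional-derivative (PD) state feedback with one delay $\tau$ and arbitrary real matrix gains. Let $-\kappa$ be the bottom of the spectrum of the integral operator on $L^2(0,1)$ with kernel $\operatorname{tr}\exp(\tau|t-t'|(A+\gamma I))$. We prove that the decay rate $\gamma$ can be achieved only if $r\ge\kappa$. Conversely, suppose that $A$ has simple spectrum, $B$ is in general position, and $\tau(A+\gamma I)$ has spectral radius at most $R$. Then $r\ge\kappa+\varepsilon N$ inputs suffice when $N\ge N_0(R,\varepsilon)$, even without derivative action. For such networks, with a limiting eigenvalue distribution and a positive limiting fraction of inputs, the best P and PD decay rates therefore have a common limit, given by one scalar equation. For independent Gaussian weights, this limit is explicit, does not depend on the coupling strength, and is positive for every delay. For unstable symmetric Gaussian networks, it is negative when the delay is large.

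## 1. Introduction

This paper is concerned with the system of neutral type

$$\dot y(t)=Ay(t)-BK_p\,y(t-\tau)-BK_d\,\dot y(t-\tau).\tag{1.1}$$

The matrices $A\in\mathbb R^{N\times N}$ and $B\in\mathbb R^{N\times r}$, with $1\le r\le N$, and the delay $\tau>0$ are given. The gains $K_p,K_d\in\mathbb R^{r\times N}$ are free. The question is which exponential decay rates they can produce.

The motivation comes from the Hopfield network [13]

$$\dot y(t)=-\nu y(t)+W\tanh(y(t))+Bu(t),\tag{1.2}$$

where $\nu>0$ is the leak rate, $W$ is the matrix of synaptic weights, and $\tanh$ acts componentwise. When $A=W-\nu I$ has an eigenvalue with positive real part, the resting state $y=0$ is unstable. One tries to restore it with the delayed controller

$$u(t)=-K_p\,y(t-\tau)-K_d\,\dot y(t-\tau).\tag{1.3}$$

System (1.1) is the linearization of this loop. If the columns of $B$ are coordinate vectors, $r$ is the number of stimulated neurons.

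Tamekue, Boussaada and Trabelsi [22] treated a single neuron. They assign three real characteristic roots and show that the largest is dominant. They also find that the PD controller tolerates longer delays than the P controller, and they propose networks of several neurons as a next step. Their method belongs to partial pole placement, where dominance is induced by coexisting real roots [6] or by a multiple root [8, 17]. The works just cited deal with quasipolynomials containing one exponential, which corresponds to one input. With $r$ inputs, the delays $\tau,2\tau,\dots,r\tau$ all appear, and the coefficients depend nonlinearly on the gains.

The limits of delayed state feedback have been studied numerically in low dimension [19], and analytically for single-input plants with real poles [2]. For general plants there are numerical methods [18] and sufficient conditions in the form of matrix or operator inequalities [3, 9]. Predictor feedback achieves every decay rate for a controllable pair, but it needs distributed delays [16]. The bounds of [20] concern uncertain delays, which is a different question. We know of no earlier criterion for the multi-input problem that is both necessary and sufficient, even asymptotically.

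The contributions are as follows. First, we introduce a number $\kappa(A,\tau,\gamma)$ that depends on $A$ only through its eigenvalues, and prove that the rate $\gamma$ requires $r\ge\kappa$ (Theorem 3.1). This holds for all $N$ and all gains. For one neuron the bound is exact, and it is approached by the design of [22].

Second, we prove the converse up to $\varepsilon N$ inputs, for generic pairs with bounded spectrum and large $N$, using P feedback only (Theorem 3.5). This determines the best decay rate in the large-network limit (Theorem 3.6). The proof combines an exact assignment theorem for the characteristic quasipolynomial (Theorem 3.3) with a construction of stable quasipolynomials (Theorem 3.4).

Finally, for fully actuated symmetric networks whose limiting eigenvalue distribution has no atoms, we obtain gains and local exponential estimates for (1.2) that are uniform in $N$ (Theorem 3.7).

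Several ideas in the proofs are classical. The phase inequality in Theorem 3.1 comes from Hermite–Biehler theory [15]. Lemma 2.3 is a variant of Krein's extension theorem [14]. Lemma 2.4 is a matrix form of a standard argument on spectral curves [4]. Linearizing at a degenerate gain and then rescaling is the method of Wang [23] for real pole placement. For $B=I$, Theorem 3.3 concerns determinantal representations of plane curves, on which see [5].

Section 2 fixes the notation and proves four lemmas. Section 3 contains the main results. Section 4 applies them to random networks and compares the P and PD controllers.

## 2. Problem settings and prerequisites

The characteristic quasipolynomial of (1.1) is

$$\Delta(s)=\det\big(sI-A+e^{-\tau s}B(K_p+sK_d)\big).\tag{2.1}$$

The gains *achieve the rate* $\gamma\in\mathbb R$ if $\Delta$ has no zero with $\Re s>-\gamma$. Let $\gamma_{\rm pd}(A,B,\tau)$ be the supremum of the achievable rates, and let $\gamma_{\rm p}(A,B,\tau)$ be the supremum under the restriction $K_d=0$. If $K_d=0$, $\gamma>0$, and $\Delta$ has no zero with $\Re s\ge-\gamma$, then (1.2)–(1.3) is locally exponentially stable with rate $\gamma$ [12].

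For a continuous function $m:[0,1]\to\mathbb R$, define on $L^2(0,1)$

$$(T_mf)(t)=\int_0^1m(|t-t'|)f(t')\,dt',\qquad \kappa(m)=-\inf_{\|f\|=1}\langle T_mf,f\rangle .$$

The operator $T_m$ is compact and self-adjoint. Hence $\kappa(m)\ge0$, and $-\kappa(m)$ is the lowest eigenvalue when $\kappa(m)>0$. Also $|\kappa(m)-\kappa(\tilde m)|\le\|m-\tilde m\|_\infty$. We put

$$\kappa(A,\tau,\gamma)=\kappa\big(t\mapsto\operatorname{tr}e^{t\tau(A+\gamma I)}\big).\tag{2.2}$$

The function $\tau^N\Delta(s/\tau-\gamma)$ has the form (2.1) with delay $1$, matrix $\tau(A+\gamma I)$, and gains $\tau e^{\tau\gamma}(K_p-\gamma K_d)$ and $e^{\tau\gamma}K_d$. This change of gains is invertible and preserves the condition $K_d=0$. We may therefore *normalize* $\tau=1$ and $\gamma=0$. In that case

$$\Delta(s)=P(s)+\sum_{j=1}^{r}e^{-js}P_j(s),\qquad P(s)=\det(sI-A),\tag{2.3}$$

where $\deg P_j\le N$. If $K_d=0$, then $\deg P_j\le N-j$.

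The pair $(A,B)$ is called *generic* if $A$ has $N$ distinct eigenvalues and all $r\times r$ minors of $V^{-1}B$ are nonzero, where $V$ is a complex matrix of eigenvectors of $A$. For $B=I$ this only asks for simple spectrum. When $A$ has simple spectrum, almost every $B$ gives a generic pair. A hat will denote the Laplace transform.

**Lemma 2.1.** *For real $a$,*

$$\kappa(e^{at})=\begin{cases}0,&a\le0,\\ \sin\omega/\omega,&a=\omega\cot(\omega/2),\ 0<\omega<\pi,\\ 1,&a=2,\\ \sinh d/d,&a=d\coth(d/2),\ d>0.\end{cases}$$

*In particular, $\kappa(e^{at})\le1$ if and only if $a\le2$.*

*Proof.* For $a\le0$ the kernel is positive semidefinite. Let $a>0$ and $m(t)=e^{at}$. The function $y=T_mf$ is the unique solution of

$$y''=a^2y+2af,\qquad y'(0)=-ay(0),\qquad y'(1)=ay(1).$$

So the negative eigenvalues of $T_m$ are the numbers $-2a/(a^2+\lambda)$, where $\lambda>-a^2$ is an eigenvalue of $-f''=\lambda f$ with these boundary conditions.

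The first eigenfunction of that problem is $\cosh(d(t-\frac12))$ with $d\tanh(d/2)=a$. Its eigenvalue is below $-a^2$, so it is excluded. The second is $\sin(\omega(t-\frac12))$, $t-\frac12$ or $\sinh(d(t-\frac12))$, with $\omega$ and $d$ as in the statement. Substituting $\lambda=\omega^2$, $0$ or $-d^2$ gives the formula. ∎

**Lemma 2.2.** *Let $m$ be continuous with $m(0)=1$, let $k(c)=\kappa(e^{ct}m(t))$, and let $\theta>0$. There is a unique $c_*\in\mathbb R$ with $k(c_*)=\theta$. Moreover, $k(c)<\theta$ for $c<c_*$ and $k(c)>\theta$ for $c>c_*$.*

*Proof.* The function $k$ is continuous. It tends to $0$ at $-\infty$, because $k(c)\le2\int_0^1e^{ct}|m(t)|\,dt$. Choose $h\le1/4$ such that $\frac12\le m\le2$ on $[0,4h]$. The test function $\mathbf 1_{[0,h]}-\mathbf 1_{[3h,4h]}$ gives $k(c)\ge\frac h2(e^{2ch}-4e^{ch})$ for $c>0$. So $k$ tends to $\infty$ at $+\infty$.

It remains to show that $k(c)\le\theta$ implies $k(c-\delta)<\theta$ for $\delta>0$. Let $Q_c(f)=\theta\|f\|^2+\langle T_{e^{ct}m}f,f\rangle$, which is nonnegative on complex $L^2(0,1)$. The Fourier representation of $e^{-\delta|t|}$ gives

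$$Q_{c-\delta}(f)=\int_{\mathbb R}Q_c(e^{i\omega t}f)\,\frac{\delta\,d\omega}{\pi(\delta^2+\omega^2)}.$$

By compactness, $Q_c(e^{i\omega t}f)\to\theta\|f\|^2$ as $\omega\to\infty$. Thus $Q_{c-\delta}(f)>0$ for $f\ne0$. Since a negative infimum in the definition of $\kappa$ is attained, $k(c-\delta)<\theta$. ∎

The next lemma uses a theorem of Boas and Kac [7]. It states that a continuous positive definite function $\psi$ on $\mathbb R$ that vanishes for $|t|\ge1$ can be written as $\psi(t)=\int f(t+t')\overline{f(t')}\,dt'$, with $f\in L^2$ supported in $[0,1]$. We write $\mathcal Fw(\omega)=\int_{\mathbb R}w(t)e^{-i\omega t}dt$.

**Lemma 2.3.** *Let $m\in C^1[0,1]$ be real and let $\theta>\kappa(m)$. There is a real, even, compactly supported Lipschitz function $w$ such that $w=m$ on $[0,1]$ and $\inf_{\mathbb R}\mathcal Fw>-\theta$.*

*Proof.* Let $w_0$ be any real, even, compactly supported Lipschitz extension of $m$. Let $\mathcal Z$ be the space of real even test functions supported in $\{|t|>1\}$. In the space of real even continuous functions vanishing at infinity, the set $\mathcal U=\{v:\inf v>-\theta\}$ is open and convex.

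Suppose that $\mathcal F(w_0+\mathcal Z)$ does not meet $\mathcal U$. By the Hahn–Banach theorem, there is a nonzero finite even measure $\mu$ with

$$\int\mathcal F(w_0+\zeta)\,d\mu\le\int v\,d\mu\qquad(\zeta\in\mathcal Z,\ v\in\mathcal U).$$

It follows that $\mu$ is positive and annihilates $\mathcal F\mathcal Z$. After scaling $\mu$ to mass one, it also follows that $\int\mathcal Fw_0\,d\mu\le-\theta$.

The function $\psi(t)=\int e^{-i\omega t}d\mu(\omega)$ is then positive definite, vanishes for $|t|\ge1$, and has $\psi(0)=1$. Its Boas–Kac factor $f$ has norm one. Therefore

$$\int\mathcal Fw_0\,d\mu=\int w_0\psi\,dt=\langle T_mf,f\rangle\ge-\kappa(m)>-\theta,$$

a contradiction. ∎

Recall that a $q\times q$ matrix is *nonderogatory* if its first $q$ powers, starting with $I$, are linearly independent. Its commutant then has dimension $q$.

**Lemma 2.4.** *Let $H(z)=A_1-zK_0$ be a $q\times q$ pencil. Assume that $K_0$ and all $H(z)$, $z\in\mathbb C$, are nonderogatory. For any polynomials $p_0,\dots,p_{q-1}$ with $\deg p_j\le j$, there is a constant complex matrix $X$ with $\operatorname{tr}(XH(z)^j)=p_j(z)$ for all $j$.*

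*Proof.* The map $\pi:X\mapsto(\operatorname{tr}XH^j)_{0\le j<q}$ has rank $q$ at every $z$. By the Smith normal form, there is a solution $X_+$ that is polynomial in $z$. The same argument applies to $H/z=A_1/z-K_0$ and the polynomials $p_j/z^j$ in the variable $1/z$. It gives a solution $X_-$ that is polynomial in $1/z$.

The map $Y\mapsto[H,Y]$ has rank $q^2-q$ at every $z$, and its range lies in $\ker\pi$. By the Smith form again, its range over the Laurent polynomials is all of $\ker\pi$. Thus $X_+-X_-=[H,Y_++Y_-]$, where $Y_+$ contains only nonnegative powers of $z$ and $Y_-$ only negative powers. The matrix

$$X=X_+-[H,Y_+]=X_-+[H,Y_-]$$

is polynomial in both $z$ and $1/z$. So it is constant, and $\pi(X)=\pi(X_+)$. ∎

## 3. Main results

Section 3.1 proves the necessary condition. Sections 3.2 and 3.3 provide the algebraic and analytic parts of the converse, which are combined in Section 3.4. Section 3.5 gives estimates that are uniform in $N$.

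### 3.1. A lower bound on the number of inputs

**Theorem 3.1 (Necessary condition).** *Let $A$ and $B$ be arbitrary. If some real gains $K_p,K_d$ achieve the rate $\gamma$, then $r\ge\kappa(A,\tau,\gamma)$.*

*Proof.* Normalize $\tau=1$ and $\gamma=0$. By (2.3), the function $D(s)=\Delta(s)/(s+1)^N$ is bounded in $\Re s>0$, say $|D|<C$. It has no zero there, and it tends to $1$ uniformly as $\Re s\to\infty$. Harnack's inequality, applied to the positive harmonic function $\log(C/|D|)$, shows that $1/D$ is bounded in $\Re s\ge\sigma$ for every $\sigma>0$. By Cauchy's estimates, so is $\Delta'/\Delta$.

Fix $\sigma>0$ and consider

$$\Phi(s)=e^{-rs}\,\frac{\Delta(\sigma-s)}{\Delta(\sigma+s)},\qquad\Re s\ge0 .$$

By (2.3) and the bound on $1/D$, this function is analytic and bounded. It has modulus one on the imaginary axis, because $\Delta$ has real coefficients. Hence $|\Phi|\le1$, and the derivative of $\log|\Phi(x+i\omega)|$ with respect to $x$ is nonpositive at $x=0$. This derivative equals $-r-2\Re(\Delta'/\Delta)(\sigma+i\omega)$. Therefore

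$$G=\frac r2+\frac{\Delta'}{\Delta}\quad\text{satisfies}\quad\Re G(s)\ge0\quad\text{for }\Re s>0.\tag{3.1}$$

Let $m(t)=\operatorname{tr}e^{tA}$, so that $\hat m=P'/P$. For large $\Re s$, (2.3) gives

$$G(s)=\frac r2+\hat m(s)+e^{-s}G_1(s),\tag{3.2}$$

with $G_1$ analytic and bounded. Let $f\in L^2(0,1)$ be real. By the Paley–Wiener theorem, $G\hat f=\hat y$ for a function $y$ with $e^{-\sigma t}y\in L^2(0,\infty)$ for all $\sigma>0$. By (3.2), $y=\frac r2f+m*f$ on $(0,1)$. Plancherel's identity and (3.1) yield

$$\int_0^1e^{-2\sigma t}f(t)y(t)\,dt=\frac1{2\pi}\int_{\mathbb R}\Re G(\sigma+i\omega)\,|\hat f(\sigma+i\omega)|^2d\omega\ge0 .$$

As $\sigma\to0$, the left side tends to $\frac r2\|f\|^2+\frac12\langle T_mf,f\rangle$. Thus $\kappa(m)\le r$. ∎

**Corollary 3.2.** *Let $B=I$.*

1. *If $A$ has a single eigenvalue $a$, then $\gamma_{\rm pd}=2/\tau-a$ for every $N$.*
2. *If $A$ has simple spectrum and the gains commute with $A$, then every achieved rate satisfies $\gamma\le2/\tau-\Re\lambda$ for all eigenvalues $\lambda$ of $A$.*

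*Proof.* In case 1, $\kappa(A,\tau,\gamma)=N\kappa(e^{\tau(a+\gamma)t})$. Theorem 3.1 and Lemma 2.1 give $\gamma_{\rm pd}\le2/\tau-a$.

With scalar gains, $\Delta$ is the $N$th power of $s-a+e^{-\tau s}(k_p+k_ds)$. By [22, Sections 2 and 3.1], for each $d>0$ the gains can be chosen so that this factor vanishes at $s_1$, $s_1-d$ and $s_1-2d$, where $s_1=a-2d/(e^{\tau d}-1)$. The root $s_1$ is then dominant. Letting $d\to0$ proves equality.

In case 2, $\Delta$ has a factor $s-\lambda+e^{-\tau s}(k_p+k_ds)$ with complex $k_p,k_d$. Translate $s$ by $i\Im\lambda$, and represent the resulting complex gains by real $2\times2$ matrices. Case 1 then applies with $A=(\Re\lambda)I_2$. ∎

Case 1 covers feedforward networks of identical neurons, with any number of layers. For these, no matrix gains can beat the limiting rate of the scalar design of [22].

### 3.2. Assigning the characteristic quasipolynomial

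**Theorem 3.3 (Coefficient assignment).** *Let $(A,B)$ be generic, and let $q\le r$ be a positive multiple of $4$. For any real polynomials $P_1,\dots,P_q$ with $\deg P_j\le N-j$, there is a real matrix $K$ such that*

$$\det(sI-A+zBK)=\det(sI-A)+\sum_{j=1}^qz^jP_j(s)\qquad(s,z\in\mathbb C).\tag{3.3}$$

*Proof.* Any $q$ rows of $V^{-1}B$ are independent. So each $q\times q$ minor of $V^{-1}BS$ is a nonzero polynomial in $S\in\mathbb R^{r\times q}$. Replacing $B$ by a suitable $BS$, we may assume $r=q$.

Then (3.3) defines a polynomial map $\Psi:K\mapsto(P_1,\dots,P_q)$ into a real vector space of dimension

$$\sum_{j=1}^q(N-j+1)=\frac{q(q+1)}2+q(N-q).\tag{3.4}$$

Its components satisfy $\Psi_j(cK)=c^j\Psi_j(K)$. Hence $\Psi$ is onto as soon as its range contains a neighbourhood of $0$. It suffices to find a real $K^0$ with $\Psi(K^0)=0$ at which the differential has rank (3.4).

*Step 1: the gain $K^0$.* Define $4\times4$ matrices $A_*$ and $K_*$ by

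$$sI-A_*+zK_*=\begin{pmatrix}s&-1&0&0\\ \beta&s+\alpha&0&z\\ 0&-z&s&\beta'\\ z&0&-1&s+\alpha'\end{pmatrix}.$$

Add $s$ times the second column and $z$ times the third column to the first. This shows that the determinant is $(s^2+\alpha s+\beta)(s^2+\alpha's+\beta')$, for every $z$. The matrix $K_*$ acts by $e_1\mapsto e_4\mapsto e_2\mapsto-e_3\mapsto0$.

The polynomial $P(s)=\det(sI-A)$ is a product of $\lfloor N/2\rfloor$ real quadratics and at most one linear factor, and its roots are simple. So in a suitable real basis $A=A_1\oplus A_2$, where $A_1$ is a direct sum of $q/4$ blocks of the form $A_*$.

Write $B=\binom{B_1}{B_2}$ accordingly. By genericity $B_1$ is invertible, and a change of inputs gives $B_1=I$. Genericity also gives

$$\xi B_2v\ne0\tag{3.5}$$

for every left eigenvector $\xi$ of $A_2$ and every right eigenvector $v$ of $A_1$. Indeed, these numbers are maximal minors of $V^{-1}B$, up to nonzero factors.

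Let $K_0$ be block upper bidiagonal, with diagonal blocks $K_*$ and superdiagonal blocks $e_1e_3^{\mathsf T}$. Then $K_0$ is nilpotent of rank $q-1$, and

$$\det(sI-A_1+zK_0)=\det(sI-A_1).\tag{3.6}$$

Let $k$ span the kernel of $K_0$. We can arrange that

$$\xi B_2(\lambda I-A_1)k\ne0\tag{3.7}$$

for each eigenvalue $\lambda$ of $A_2$ and its left eigenvector $\xi$. To see this, conjugate $K_0$ by an invertible matrix $p(A_1)$, where $p$ is a real polynomial of degree less than $q$. This preserves (3.6) and replaces $k$ by $p(A_1)k$. For some complex $p$, the vector $p(A_1)k$ is an eigenvector of $A_1$. By (3.5), the left side of (3.7) is therefore a nonzero linear form in $p$, and almost every real $p$ works.

Set $K^0=(K_0\ \ 0)$. By (3.6), $\Psi(K^0)=0$.

*Step 2: the differential.* At $K^0$, the differential of the determinant is

$$X\mapsto zP(s)\operatorname{tr}(X\mathcal R),\qquad\mathcal R=(sI-A+zBK^0)^{-1}B.$$

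Its rank is the dimension of the complex span of the entries of $\mathcal R$, viewed as functions of $(s,z)$. The two blocks of $\mathcal R$ are

$$\mathcal R_1=(sI-A_1+zK_0)^{-1},\qquad\mathcal R_2=(sI-A_2)^{-1}B_2(sI-A_1)\mathcal R_1 .$$

We have $\mathcal R_1=\sum_{j\ge0}s^{-j-1}(A_1-zK_0)^j$ for large $s$. By (3.6), the matrix $A_1-zK_0$ has simple spectrum for all $z$, so Lemma 2.4 applies. It shows that the entries of $\mathcal R_1$ span a space of dimension at least $q(q+1)/2$. These entries have no pole at the eigenvalues of $A_2$.

Now let $\lambda$ and $\xi$ be as in (3.7). Among the eigenvalues of $A_2$, the row $\xi\mathcal R_2$ has a pole only at $s=\lambda$. Its residue there is

$$\xi B_2(I+zZ)^{-1}=\sum_{j=0}^{q-1}(-z)^j\,\xi B_2Z^j,\qquad Z=K_0(\lambda I-A_1)^{-1}.$$

Here $Z$ is nilpotent by (3.6), and it has rank $q-1$. So the range of $Z^{q-1}$ is $\ker Z$, which is spanned by $(\lambda I-A_1)k$. By (3.7), $\xi B_2Z^{q-1}\ne0$. The $q$ rows $\xi B_2Z^j$ are thus independent, and so are the $q$ entries of the residue.

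Each of the $N-q$ eigenvalues of $A_2$ therefore contributes $q$ further dimensions. The rank equals (3.4). ∎

### 3.3. Stable quasipolynomials with a prescribed delay-free part

**Theorem 3.4 (Existence of a stable quasipolynomial).** *For all $R>0$ and $\varepsilon\in(0,1)$ there is $N_0$ with the following property. Let $A$ be a real matrix of size $N\ge N_0$, with spectral radius at most $R$ and $\kappa(A,1,0)\le(1-\varepsilon)N$. Then there are an integer $1\le L\le\kappa(A,1,0)+\varepsilon N/2$ and real polynomials $P_j$, with $\deg P_j\le N-j$, such that*

$$\Delta(s)=\det(sI-A)+\sum_{j=1}^Le^{-js}P_j(s)$$

*has no zero in $\Re s\ge0$.*

The proof first builds a stable characteristic function with distributed delays. It then replaces these by point delays, at a cost that is factorially small in $N$.

*Proof.* Suppose that the statement fails along a sequence of matrices with $N\to\infty$. The entire functions $N^{-1}\operatorname{tr}e^{tA}$ are locally uniformly bounded. After passing to a subsequence, they converge in $C^1[0,1]$ to a real function $m$, with $m(0)=1$ and $\kappa(m)\le1-\varepsilon$. We obtain a contradiction by constructing $\Delta$, for large $N$, with

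$$L\le(\kappa(m)+\varepsilon/3)N.\tag{3.8}$$

Put $P(s)=\det(sI-A)$, $\theta=\kappa(m)+\varepsilon/6$ and $\eta=\varepsilon/100$. The letter $C$ denotes constants that do not depend on $N$. For $\phi\in H^1(0,1)$ with $\phi(0)=0$, let

$$\|\phi\|_*=\int_0^1\frac{|\phi(t)|}t\,dt\le2\|\phi'\|_{L^2}.$$

*Step 1: a building block that does not depend on $N$.* Take $w$ from Lemma 2.3. Choose an integer $\ell\ge1/\eta$ such that $w$ is supported in $(-\ell/2,\ell/2)$. On that interval, the functions $e^{i\omega_kt}$, with $\omega_k=k\pi/\ell$ and $k$ odd, form an orthogonal basis. The expansion of $w$ has coefficients $\mathcal Fw(\omega_k)/\ell$, and it converges in $H^1$.

Divide a long symmetric partial sum by its value at $0$, which is close to $1$. This gives a finite symmetric set $\Lambda$ of odd integers and real numbers $c_k=c_{-k}$ such that

$$\sum_{k\in\Lambda}c_k=1,\qquad c_k>-\frac\theta\ell,\qquad\Big\|m-\sum_{k\in\Lambda}c_ke^{i\omega_kt}\Big\|_*<\eta .$$

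For an integer $p\ge\ell$, let $\beta$ be the probability density on $[0,1]$ proportional to $t^\ell(1-t)^p$. Define the entire function

$$b(s)=1+e^{-\ell s}\int_0^1\beta(t)e^{-st}dt .$$

In $\Re s\ge0$, the second term has modulus less than $1$ except at $s=0$, where $b=2$. It also tends to $0$ at infinity. So $|b|$ has a positive lower bound in $\Re s\ge0$.

As $p\to\infty$, $b$ converges locally uniformly to $1+e^{-\ell s}$, which vanishes at each $i\omega_k$. By Hurwitz's theorem, we can fix $p$ so that $b$ has distinct zeros $\rho_k=\overline{\rho_{-k}}$, $k\in\Lambda$, with

$$\Big\|m-\sum_{k\in\Lambda}c_ke^{\rho_kt}\Big\|_*<\eta.\tag{3.9}$$

Necessarily $\Re\rho_k<0$. Repeated integration by parts gives

$$b(s)=1+e^{-\ell s}b_0(s)+e^{-(\ell+1)s}b_1(s),\tag{3.10}$$

where $b_0$ and $b_1$ are polynomials in $1/s$ that are $O(s^{-\ell-1})$ at infinity.

*Step 2: matching the eigenvalues approximately.* Put

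$$M=\lceil\theta N/\ell\rceil,\qquad n_k=\lfloor Nc_k\rfloor\ge-M,\qquad n_0=N-\sum_{k\in\Lambda}n_k\in[0,|\Lambda|],$$

and

$$U(s)=(s+1)^{n_0}\prod_{k\in\Lambda}(s-\rho_k)^{n_k}.$$

The rational function $U$ is real and behaves like $s^N$ at infinity. It may have poles, but $b^MU$ is entire. Since $\sum|n_k|\le CN$,

$$|b(s)^MU(s)|\ge C^{-N}(1+|s|)^N\qquad(\Re s\ge0).\tag{3.11}$$

Let

$$\phi(t)=n_0e^{-t}+\sum_{k\in\Lambda}n_ke^{\rho_kt}-\operatorname{tr}e^{tA}.$$

Then $\phi(0)=0$, and (3.9) gives $\|\phi\|_*<\eta N$ for large $N$. For large $\Re s$,

$$\log\frac{P(s)}{U(s)}=\int_0^\infty\frac{\phi(t)}t\,e^{-st}dt,\tag{3.12}$$

because both sides have derivative $-\hat\phi$ and vanish at $+\infty$.

*Step 3: matching them exactly.* Fix $R_1\ge2\max(1,R,\max_k|\rho_k|)$. We work in the Banach algebra of Laurent series $S=\sum_na_ns^n$ with norm $\|S\|=\sum_n|a_n|R_1^n$. Write $S_+$ and $S_-$ for the parts with $n\ge0$ and $n<0$.

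If $S=S_-$, then $S$ is the Laplace transform of $\check S(t)=\sum_{n\ge1}a_{-n}t^{n-1}/(n-1)!$. With $\Theta S=(e^sS)_-$, we have

$$S(s)=\int_0^1\check S(t)e^{-st}dt+e^{-s}(\Theta S)(s)\qquad(|s|>R_1),\tag{3.13}$$

$$\sup_{[0,1]}|\check S|\le R_1e^{R_1}\|S\|,\qquad\|\Theta S\|\le e^{R_1}\|S\|.\tag{3.14}$$

Identity (3.13) holds because $\Theta S$ is the Laplace transform of $\check S(t+1)$, as one checks on the powers $s^{-n}$.

Let $J=\lceil4\eta N\rceil$, and let $G=(P/U)^{1/J}$ be the branch equal to $1$ at infinity. For $|\lambda|\le R_1/2$ we have $\|\log(1-\lambda/s)\|\le\log2$. Hence $\|\log(P/U)\|\le CN$ and $\|G\|\le C$.

By (3.12), $G-1$ is the Laplace transform of

$$\chi=\sum_{i\ge1}\frac{h^{*i}}{i!},\qquad h(t)=\frac{\phi(t)}{Jt}.$$

Since $\|h\|_{L^1(0,1)}\le1/4$, we get $\|\chi\|_{L^1(0,1)}\le e^{1/4}-1<1/2$. So the entire function

$$v(s)=1+\int_0^1\chi(t)e^{-st}dt$$

satisfies $|v|\ge1/2$ in $\Re s\ge0$. By (3.13),

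$$v=G-e^{-s}\,\Theta(G-1).\tag{3.15}$$

Now define the entire function $E=b^MUv^J$. By (3.11),

$$|E(s)|\ge C^{-N}(1+|s|)^N\qquad(\Re s\ge0).\tag{3.16}$$

Multiplying out (3.10) and (3.15) as polynomials in $e^{-s}$ gives

$$E(s)=\sum_{j=0}^Le^{-js}S_j(s)\quad(|s|>R_1),\qquad L=(\ell+1)M+J.$$

The $S_j$ are real Laurent series with

$$S_0=UG^J=P,\qquad S_j=O(s^{N-j}),\qquad\sum_j\|S_j\|\le C^N.$$

The second relation holds because the coefficient of $e^{-js}$ in each of $b$ and $v$ is $O(s^{-j})$. Moreover, $L\le(\theta+5\eta)N+\ell+2$, so (3.8) holds for large $N$.

*Step 4: removing the distributed delays.* Put $Y_1=(S_1)_-$ and $Y_{j+1}=(S_{j+1})_-+\Theta Y_j$. Repeated use of (3.13) gives

$$E=P+\sum_{j=1}^Le^{-js}(S_j)_++\sum_{j=1}^{L-1}e^{-js}\int_0^1\check Y_j(t)e^{-st}dt+e^{-Ls}Y_L .$$

Each $(S_j)_+$ is a polynomial of degree at most $N-j$. Since $E$ is entire, $Y_L$ extends to an entire function that vanishes at infinity. Hence $Y_L=0$. By (3.14), $\sup_{[0,1]}|\check Y_j|\le C^N$ for all $j$.

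Let $n=N-L$, so that $n\ge\varepsilon N/2$ by (3.8). Define

$$P_j(s)=(S_j)_+(s)+\sum_{i=0}^{n-1}\frac{(-s)^i}{i!}\int_0^1t^i\,\check Y_j(t)\,dt\qquad(1\le j\le L).$$

These polynomials are real, and $\deg P_j\le N-j$. For $\Re s\ge0$ and $0\le t\le1$, the Taylor remainder of $e^{-st}$ after $n$ terms is at most $|s|^n/n!$. With (3.16), this gives

$$\frac{|\Delta(s)-E(s)|}{|E(s)|}\le\frac{C^N}{n!}\qquad(\Re s\ge0).$$

The right side tends to $0$, because $n\ge\varepsilon N/2$. For large $N$, therefore, $\Delta$ has no zero in $\Re s\ge0$. ∎

### 3.4. The criterion for large networks

**Theorem 3.5 (Sufficient condition).** *For all $R>0$ and $\varepsilon\in(0,1)$ there is $N_0$ with the following property. Let $(A,B)$ be generic with $N\ge N_0$, and let $\tau(A+\gamma I)$ have spectral radius at most $R$. If*

$$r\ge\kappa(A,\tau,\gamma)+\varepsilon N,$$

*then there is a real gain $K_p$ such that, with $K_d=0$, the quasipolynomial (2.1) has no zero in $\Re s\ge-\gamma$.*

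*Proof.* Normalize $\tau=1$ and $\gamma=0$, which preserves genericity. Since $r\le N$, we have $\kappa\le(1-\varepsilon)N$. Theorem 3.4 gives a quasipolynomial without zeros in $\Re s\ge0$, with $L\le r-\varepsilon N/2$. For $N\ge6/\varepsilon$, there is a multiple $q$ of $4$ with $L\le q\le r$. Apply Theorem 3.3, with $P_j=0$ for $L<j\le q$. ∎

Together, Theorems 3.1 and 3.5 say that the number of generic inputs needed is $\kappa+o(N)$, whenever $\kappa/N$ stays below $1$ by a fixed margin. Without delay, one generic input would be enough for every rate.

**Theorem 3.6 (The best decay rate).** *Fix $\tau>0$. Let $(A_N,B_N)$ be generic pairs with $N$ states and $r_N$ inputs. Assume that the spectral radii of the $A_N$ are bounded, that their empirical eigenvalue distributions converge weakly to a measure $\sigma$, and that $r_N/N\to\theta\in(0,1]$. Then*

$$\lim_{N\to\infty}\gamma_{\rm p}(A_N,B_N,\tau)=\lim_{N\to\infty}\gamma_{\rm pd}(A_N,B_N,\tau)=\gamma_*,$$

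*where $\gamma_*$ is the unique real solution of*

$$\kappa\Big(t\mapsto\int e^{t\tau(\lambda+\gamma_*)}\,d\sigma(\lambda)\Big)=\theta.\tag{3.17}$$

*Proof.* Lemma 2.2 gives the existence and uniqueness of $\gamma_*$. For each $\gamma$, the normalized traces converge uniformly on $[0,1]$. So $\kappa(A_N,\tau,\gamma)/N$ tends to the left side of (3.17) evaluated at $\gamma$.

If $\gamma>\gamma_*$, this limit exceeds $\theta$, and Theorem 3.1 gives $\gamma_{\rm pd}\le\gamma$ for large $N$. If $\gamma<\gamma_*$, the limit is below $\theta$, and Theorem 3.5 gives $\gamma_{\rm p}\ge\gamma$ for large $N$. Since $\gamma_{\rm p}\le\gamma_{\rm pd}$, the result follows. ∎

### 3.5. Exponential estimates

Theorem 3.5 gives no bound on the gain. For fully actuated symmetric networks, the gain, the transient constant and the size of the basin of attraction can all be made independent of $N$. Below, $|\cdot|$ is the Euclidean norm and $\|y_0\|_\infty=\max_{[-\tau,0]}|y_0|$ for a continuous initial function $y_0$.

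**Theorem 3.7.** *Let $B=I$, and let $A_N=W_N-\nu I$ be symmetric with bounded norms. Assume that their empirical eigenvalue distributions converge weakly to a measure $\sigma$ without atoms. Let $\gamma_*$ solve (3.17) with $\theta=1$, and let $0<\gamma<\gamma_*$.*

*Then there is a constant $C$ such that, for every large $N$, some gain with $\|K_p\|\le C$ and $K_d=0$ has the following property. Every solution of the nonlinear loop (1.2)–(1.3) with $\|y_0\|_\infty\le1/C$ satisfies*

$$|y(t)|\le Ce^{-\gamma t}\|y_0\|_\infty\qquad(t\ge0).$$

*Proof.* Choose $\gamma<\gamma''<\gamma'<\gamma_*$. Choose $\varepsilon>0$ such that the left side of (3.17) at $\gamma'$ is at most $1-2\varepsilon$. Fix a large integer $n$, at least the $N_0$ of Theorem 3.5 for this $\varepsilon$ and $R=\tau(\sup_N\|A_N\|+\gamma')$.

Let $N\ge n^2$ and $M=\lfloor N/n\rfloor$. Sort the eigenvalues of $A_N$, and split them into $M$ groups according to their index modulo $M$. In an orthonormal eigenbasis, $A_N$ becomes a direct sum of diagonal blocks $D$ of size $n$ or $n+1$.

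The eigenvalue distribution function of each block is within $2/n$ of that of $A_N$. If $n$ was chosen large enough, then for all large $N$ every block satisfies

$$\kappa(D,\tau,\gamma')\le(1-\varepsilon)\dim D.\tag{3.18}$$

Since $\sigma$ has no atoms, there is $\delta>0$ such that, for large $N$, every interval of length $\delta$ contains fewer than $M$ eigenvalues. The diagonal entries of each block are therefore $\delta$-separated.

The diagonal matrices of size $n$ or $n+1$, with norm at most $\sup_N\|A_N\|$ and $\delta$-separated entries, that satisfy (3.18) form a compact set. By Theorem 3.5, each member $D$ has a gain for which the closed-loop fundamental matrix is bounded by $C_De^{-\gamma't}$ [12]. By variation of constants and Gronwall's inequality, the same gain gives the bound $C_De^{-\gamma''t}$ for all matrices within distance $(\gamma'-\gamma'')/C_D$ of $D$. Finitely many of these neighbourhoods cover the compact set.

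Assembling the blocks gives a gain $K_p$ and a fundamental matrix $X$ with $\|K_p\|\le C_1$ and $\|X(t)\|\le C_1e^{-\gamma''t}$, where $C_1$ does not depend on $N$. Since $|\tanh y-y|\le|y|^3/3$, variation of constants yields

$$|y(t)|\le C_2e^{-\gamma''t}\|y_0\|_\infty+C_2\int_0^te^{-\gamma''(t-t')}|y(t')|^3\,dt',$$

with $C_2\ge1$ independent of $N$. As long as $C_2|y|^2\le\gamma''-\gamma$, Gronwall's inequality gives $|y(t)|\le C_2e^{-\gamma t}\|y_0\|_\infty$. If $C_2^3\|y_0\|_\infty^2<\gamma''-\gamma$, this condition holds for all time. ∎

## 4. Application to the prescribed local exponential stabilization of random neural networks

Let $x_{ij}$ be independent standard Gaussian variables, and let $g>0$ be the coupling strength. We consider (1.2) with independent weights $W_{ij}=gx_{ij}/\sqrt N$, and with symmetric weights $W_{ij}=g(x_{ij}+x_{ji})/\sqrt{2N}$. The matrix $B_N$ is any deterministic matrix of rank $r_N$, with $r_N/N\to\theta\in(0,1]$. For example, one may stimulate the first $r_N$ neurons.

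The hypotheses of Theorem 3.6 hold almost surely. The norms are bounded, and the eigenvalue distributions of $W$ converge to the uniform law on the disc of radius $g$ and to the semicircle law on $[-2g,2g]$, respectively [1, 11]. The spectrum is almost surely simple. Both ensembles are invariant under orthogonal conjugation, so we may replace the range of $B_N$ by that of an independent Gaussian matrix. The pair is then almost surely generic.

### 4.1. Networks with independent weights

This is the model of [21], whose resting state is unstable for $g>\nu$ and large $N$.

**Corollary 4.1.** *For independent Gaussian weights, almost surely,*

$$\lim_{N\to\infty}\gamma_{\rm p}=\lim_{N\to\infty}\gamma_{\rm pd}=\nu+\frac{\omega_\theta\cot(\omega_\theta/2)}{\tau},$$

*where $\omega_\theta\in(0,\pi)$ solves $\sin\omega_\theta=\theta\,\omega_\theta$. For $\theta=1$, the limit is $\nu+2/\tau$.*

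*Proof.* By the mean value property, the average of $e^{t\lambda}$ over a disc centred at $-\nu$ is $e^{-\nu t}$. Equation (3.17) becomes $\kappa(e^{t\tau(\gamma_*-\nu)})=\theta$, which Lemma 2.1 solves. ∎

The limit exceeds $\nu$ and does not depend on $g$. So for any coupling strength and any delay, delayed P feedback on any fixed positive fraction of the neurons locally stabilizes all sufficiently large networks. By contrast, Corollary 3.2 shows that a fully actuated mode-by-mode design cannot asymptotically exceed the rate $\nu-g+2/\tau$.

### 4.2. Networks with symmetric weights

Here the resting state is unstable for $2g>\nu$ and large $N$.

**Corollary 4.2.** *For symmetric Gaussian weights, the almost sure limit $\gamma_*$ has the following properties.*

1. *If $2g>\nu$, then $\gamma_*<0$ for all sufficiently large $\tau$.*
2. *If $\theta=1$, then $\gamma_*>\nu$ when $g\tau\le2.49$, and $\gamma_*<\nu$ when $g\tau\ge2.55$.*

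*Proof.* In case 1, the function $m(t)=\int e^{t\lambda}d\sigma(\lambda)$ grows exponentially. For $\tau>2$, the test function $\mathbf 1_{[0,1/\tau]}-\mathbf 1_{[1-1/\tau,1]}$ gives

$$\kappa\big(m(\tau t)\big)\ge\frac1\tau\Big(\min_{[\tau-2,\tau]}m-\max_{[0,1]}m\Big).$$

This tends to infinity with $\tau$, and Lemma 2.2 gives $\gamma_*<0$.

In case 2, put $x=g\tau$. Let $\sigma_x$ be the semicircle law on $[-2x,2x]$, whose moment of order $2n$ is $(2n)!\,x^{2n}/(n!\,(n+1)!)$. At $\gamma=\nu$, the kernel is $\int\cosh(\lambda(t-t'))\,d\sigma_x$. After translating the interval to $(-\frac12,\frac12)$, its quadratic form on real functions is

$$\int\Big[\Big(\int f(t)\cosh\lambda t\,dt\Big)^2-\Big(\int f(t)\sinh\lambda t\,dt\Big)^2\Big]d\sigma_x(\lambda).$$

The test function $f(t)=\sqrt{12}\,t$ gives a lower bound for $\kappa$, and the Cauchy–Schwarz inequality gives an upper bound:

$$\frac{x^2}{12}+\frac{x^4}{120}+\frac{x^6}{2240}\le\kappa\le\frac12\int\Big(\frac{\sinh\lambda}\lambda-1\Big)d\sigma_x=\frac12\sum_{n\ge1}\frac{x^{2n}}{n!\,(n+1)!\,(2n+1)}.$$

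Both bounds increase with $x$. The upper one is less than $0.99$ at $x=2.49$, and the lower one exceeds $1.01$ at $x=2.55$. Lemma 2.2 completes the proof. ∎

A mode-by-mode PD design can achieve the leak rate $\nu$ in large networks only if $g\tau\le1$, by Corollary 3.2. A P controller that couples the modes achieves it for delays almost two and a half times longer. By Theorem 3.7, it does so with gains bounded independently of $N$.

### 4.3. Comparison between the P and PD controllers

Let $A=aI$ and $B=I$. With $K_d=0$, the quasipolynomial is a product of factors $s-a+ke^{-\tau s}$, where $k$ runs over the eigenvalues of $K_p$. Each factor has a zero with real part at least $a-1/\tau$, because the principal branch of the Lambert function has real part at least $-1$ [10]. Hence, for every $N$,

$$\gamma_{\rm p}\le\frac1\tau-a<\frac2\tau-a=\gamma_{\rm pd}.$$

The advantage of derivative action found in [22] thus persists for identical uncoupled neurons. This example also shows that the simple spectrum assumption cannot simply be dropped from Theorem 3.5.

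Now let $A_N$ be diagonal with distinct entries that converge uniformly to $a$. Theorem 3.6 and Lemma 2.1 give $\gamma_{\rm p}\to2/\tau-a$. In a large network, an arbitrarily small heterogeneity therefore lets the P controller match the decay rate of the PD controller. No bound on the required gains is claimed in this case.

## 5. Discussion

The number $\kappa(A,\tau,\gamma)$ is a lower bound on the number of inputs for every delayed PD loop. For large generic systems with bounded spectrum, it is also sufficient up to $\varepsilon N$. In that limit the best decay rate is governed by the whole eigenvalue distribution and by the fraction of actuated neurons. The rightmost eigenvalue, which limits mode-by-mode designs, plays no special role.

The results have three limitations. The threshold $N_0$ comes from a compactness argument and is not explicit. Outside the setting of Theorem 3.7, the gains may be very large and the closed loop very sensitive to model errors. The conclusions for the nonlinear network are local.

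It would be useful to find the true size of the term $\varepsilon N$, and to obtain the threshold under a prescribed bound on the gains. Theorem 3.1 also applies to static output feedback, which is a special case of (1.3). Whether it remains asymptotically exact when only a fraction of the neurons is measured, as well as only a fraction stimulated, is open.
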